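# Detectability of Unlearnable Examples under Data Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearnable examples can be detected because simple networks fit them. In experiments, standard data augmentations defeat the linear detector but not the two-layer one, and stronger augmentations defeat both. We ask how large a poison must be to remain detectable under a given augmentation, and we answer this for every group $G$ of coordinate permutations. For two-layer networks of bounded width, the worst-case critical budget is $\Theta(d_G^{-1/2})$, where $d_G$ is the squared spectral norm of a matrix built from the multiplicities of the irreducible representations of $G$. Shifts and flips leave $d_G$ proportional to the image size, whereas rescaling the two axes, in a modular model, reduces it to a constant. Adversarial noise of budget $\eta$ applied before the augmentation moves the threshold to $\Theta(\eta+d_G^{-1/2})$. Applied afterwards, it can cancel poisons polynomially larger than itself.

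## 1 Introduction

Unlearnable examples protect data from unauthorized training (Huang et al. 2021). They are small perturbations that reveal the label, so that a model learns the perturbation instead of the image.

Zhu, Yu and Gao (2024), cited below as ZYG, turned this mechanism into a detector: a dataset is declared poisoned if a simple network fits it. They proved that a random class-wise poison of budget $O(\sqrt{\log(NC)/d})$ makes any $N$ samples with $C$ classes in $[0,1]^d$ linearly separable, in high dimension. Their theorems do not involve data augmentation, but their algorithms depend on it. Crops and flips made their linear detector fail, which led them to a two-layer detector. Stronger augmentations made that fail too, which led them to their defense.

This suggests a question. *Given an augmentation, what is the smallest budget with which a poison lets a simple network fit any augmented dataset?*

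For exact linear separation, an augmentation group with $k$ orbits reduces the data to its $k$ orbit means (Farrell et al. 2022). Combined with ZYG, this gives the budget $O(\sqrt{\log(NC)/k})$. That bound is vacuous for shifts of color images, where $k=3$. We know of no better general guarantee, and of no lower bound for nonlinear detectors.

Our contributions are as follows.

- We define the *augmented dimension* $d_G$ and construct data-independent class-wise poisons of budget $O(d_G^{-1/2})$ that a network of bounded width fits under $G$.
- We prove a matching lower bound for every $G$, which holds even for sample-wise poisons. No logarithm of $d$ or $|G|$ is lost.
- We find the critical budget when adversarial noise precedes the augmentation, and show that reversing the order can change it by a power of $d$.

## 2 Related work

**Unlearnable examples.** Yu et al. (2022) identified these poisons as linearly separable shortcuts. Tao et al. (2021) proved that adversarial training with the full poison budget is a defense. Wang, Zhu and Gao (2024) and Gong et al. (2025) optimize poisons against strong augmentations and evaluate them experimentally.

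**Learning under symmetry.** Chen, Dobriban and Lee (2020) treat augmentation as group averaging, and Tahmasebi, Weber and Jegelka (2026) analyze partial augmentation by representation theory. Singla et al. (2021) show that shift-invariant linear classifiers see only the mean of an image. Farrell et al. (2022) show that the capacity of invariant linear readouts is set by the multiplicity of the trivial representation. Our threshold involves all irreducible representations.

**Borrowed ideas.** Hiding a mark in Fourier magnitudes so that it survives shifts is classical in watermarking (Ó Ruanaidh and Pun 1998). Lemma A.4 adapts the Gaussian rotation argument of Kane (2011). Lemma A.3 is in the spirit of the truncation proof of Grothendieck's inequality (see Vershynin 2018).

## 3 Notations and definitions

**Notations.** A dataset $S$ is a finite list in $[0,1]^d\times[C]$, with $C\ge2$. A poison of budget $\epsilon$ adds to each sample a vector $v$ with $\|v\|_\infty\le\epsilon$, giving $S^{\rm po}$. It is *class-wise* if $v=v_y$ depends only on the label. As in the theorems of ZYG, poisoned images are not clipped.

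A network of width $m$ is $F(x)=A\,{\rm ReLU}(Wx+b)+b'$ with $W\in\mathbb R^{m\times d}$. Its prediction $\hat F(x)$ is the first index of a largest output. Throughout, $\delta\in(0,1/2)$, $|\cdot|$ is the Euclidean norm, and $K$ denotes large absolute constants.

**Augmentations.** A group $G$ of permutations of $[d]$ acts by $(gx)_i=x_{g^{-1}i}$. Random elements of $G$ and random samples of a dataset are uniform and independent. Adversarial noise of budget $\eta$ may come before or after the augmentation:

$$
{\rm Acc}^{\rm pre}_\eta=\mathbb E_{(x,y)\in S^{\rm po}}\min_{\|e\|_\infty\le\eta}\Pr_g\big[\hat F(g(x+e))=y\big],
$$

$$
{\rm Acc}^{\rm post}_\eta=\mathbb E_{(x,y)\in S^{\rm po}}\Pr_g\big[\hat F(gx+e)=y\text{ whenever }\|e\|_\infty\le\eta\big].
$$

The defense of ZYG uses the first order, and adversarial training uses the second. For $\eta=0$ both equal the augmented accuracy ${\rm Acc}$.

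**Definition 3.1 (Augmented dimension).** For an orbit $o\subset[d]$ and a complex irreducible representation $\rho$ of $G$, let $\mu_{o\rho}$ be the multiplicity of $\rho$ in $\mathbb C^o$. Set

$$
M=\big(\sqrt{\mu_{o\rho}}\big)_{o,\rho},\qquad d_G=\|M\|_{\rm op}^2 .
$$

If $G$ has $k$ orbits, then $k\le d_G\le d$. If $G$ is transitive, $d_G$ is the number of irreducible summands of $\mathbb C^d$.

**Table 1.** Groups acting identically on the three channels of an $n\times n$ image, so that $d=3n^2$. Rescalings are multiplications modulo a prime $n$.

| Augmentation | $k$ | $d_G$ |
|---|---|---|
| None | $3n^2$ | $3n^2$ |
| Cyclic shifts | $3$ | $3n^2$ |
| Shifts and horizontal flip | $3$ | $3n(\lfloor n/2\rfloor+1)$ |
| Shifts and a common rescaling of both axes | $3$ | $3(n+2)$ |
| Shifts and separate rescalings of the axes | $3$ | $12$ |
| All pixel permutations | $3$ | $6$ |

In the four middle rows, the irreducible summands of a channel correspond to the orbits of the flips or rescalings on Fourier frequencies. In general $d_G$ is not a count of summands. Independent cyclic shifts of $k$ blocks of length $n$ give $kn$ summands, but $d_G=k+n-1$.

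## 4 Detection under data augmentations

### 4.1 Detection by two-layer networks

**Theorem 4.1.** *Suppose that*

$$
K\sqrt{\log(C/\delta)}\,\Big(d_G^{-1/2}+\eta\sqrt{C/\delta}\Big)\le\epsilon\le1 .
$$

*There are a random class-wise poison $(v_y)$ of budget $\epsilon$ and a random network $F$ of width at most $KC\log(C/\delta)$, drawn jointly and without reference to the data, with the following properties.*

1. *For each $x\in[0,1]^d$, $y\in[C]$ and $g\in G$, we have $\Pr[\hat F(x+gv_y)\ne y]\le\delta$ and $\Pr[\hat F(x)\ne1]\le\delta$.*
2. *For each dataset, $\mathbb E\,{\rm Acc}^{\rm pre}_\eta\ge1-\delta$.*
3. *The same bound holds for ${\rm Acc}^{\rm post}_\eta$ if $\eta$ is replaced by $\eta\sqrt{n_{\max}}$ in the hypothesis, where $n_{\max}$ is the largest dimension of an irreducible summand of $\mathbb C^d$.*

The proof is in Appendix A.2. By part 1, the network uses a pure shortcut: it fits the poisoned data and is almost constant on clean data. Taking $\delta<1/(N|G|)$ fits the whole augmented dataset exactly, with budget $O(\sqrt{\log(NC|G|)/d_G})$ whenever this is at most $1$. For the trivial group this is the rate of ZYG.

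**Crops with padding.** Padded crops do not form a group, but part 1 covers them. If the padding is $p\le n/4$, the central window of side $n-2p$ never contains padding. Construct the poison for cyclic shifts and flips of this window, extend it periodically, and let $F$ read only the window. Every crop then has the form $x+gv_y$ on the window. Hence the budget $O(\sqrt{\log(C/\delta)/d})$ suffices under standard crops and flips.

### 4.2 Detection by linear models

On an augmented dataset, the cross-entropy of a linear model with weight decay is strictly convex and $G$-invariant. Its minimizer therefore depends only on the $k$ orbit means. Theorem 5.1 below, applied to the trivial group on $\mathbb R^k$, shows that this detector needs budget $\Omega(k^{-1/2})$ in the worst case. Under shifts it needs a constant budget, while a two-layer network needs only $O(d^{-1/2})$.

This failure comes from the convex loss. The *linear separability rate* of ZYG, which is the best accuracy of any linear model, can remain high.

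**Theorem 4.2.** *Let $n$ be prime, $d=n^2$, and let $G$ be the cyclic shifts of an $n\times n$ grid. If $K\sqrt C\,\delta^{-2}d^{-1/2}\le\epsilon\le1$, then every dataset has a class-wise poison of budget $\epsilon$ for which some linear model attains ${\rm Acc}\ge1-\delta$.*

The proof is in Appendix A.3.

## 5 Failure of detection below the critical budget

**Theorem 5.1.** *For all $G,m,C,\delta$ there is a list of ${\rm poly}(d,m,C,1/\delta)$ images in $[0,1]^d$ with the following property. Form a dataset by repeating the images equally often, with arbitrary labels. For every sample-wise poison of budget*

$$
\epsilon\le\frac{c}{\sqrt{d_G}},\qquad c=\frac{\delta^{3/2}}{KC^2m^{3/2}\sqrt{\log(Cm/\delta)}},
$$

*and every network $F$ of width $m$,*

$$
\Pr\big[\hat F(g(x+v))\ne\hat F(gx)\big]\le\delta .
$$

*In particular, if each image is listed once with each label, then ${\rm Acc}\le1/C+\delta$.*

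The constant $c$ must decay polynomially in $m$. Indeed, round each pixel of a class-$y$ image to the nearest $j/J$ with $j\equiv y\pmod C$. This costs $O(C/J)$, and a network of width $J+O(C)$ recovers $y$ from a single pixel under every $G$.

For wide networks, the output weights can take the place of the width.

**Theorem 5.2.** *For every $G$ there is a list of images such that, for every poison of budget $\epsilon$ and every network of any width,*

$$
\mathbb E\,\|F(g(x+v))-F(gx)\|_\infty\le4\epsilon\sqrt{d_G}\,\sum_j\|A_j\|_\infty\,{\rm sd}_j .
$$

*Here $A_j$ is the $j$-th column of $A$, and ${\rm sd}_j$ is the standard deviation of the $j$-th pre-activation on the augmented clean images.*

The proofs are in Appendices A.4 and A.5.

## 6 Criteria for the poison and noise budgets under augmentations

Let $\epsilon^*(G,m,\eta)$ be the infimum of the budgets with which every dataset can be poisoned so that some network of width $m$ reaches ${\rm Acc}_\eta^{\rm pre}\ge0.7$. The value $0.7$ is the detection bound of ZYG.

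**Theorem 6.1.** *For $m\ge KC\log C$, every permutation group $G$ and every $\eta\ge0$,*

$$
\epsilon^*(G,m,\eta)=\Theta\big(\eta+d_G^{-1/2}\big),
$$

*with constants depending only on $C$ and $m$. The same holds if only class-wise poisons are allowed.*

Together with Table 1, this reproduces the pattern seen in the experiments of ZYG. Shifts and flips change the two-layer threshold by only a constant factor. Rescaling both axes separately, a modular idealization of the resized crop, raises it to a constant.

Without augmentation, a poison four times as large as the adversarial budget makes the adversarial training set linearly separable, provided that $d\eta^2\ge K\log(NC)$ and $d\ge K\log(NC)$ (ZYG, Theorem 6.2). With augmentation, no constant ratio suffices, even for two-layer networks.

**Theorem 6.2.** *Let $r$ be prime, $d=r^4$ and $\eta=d^{-1/8}$. There is a transitive group $G$ with $d_G=d^{1/4}$ such that, for fixed $C,\delta$ and large $r$:*

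1. *Every dataset has a class-wise poison of budget $O(\eta)$ for which a network of bounded width attains ${\rm Acc}^{\rm pre}_\eta\ge1-\delta$.*
2. *For every $m$ there are $c'=c'(m,C,\delta)>0$, independent of $d$, and a dataset of polynomial size on which every poison of budget $c'$ and every network of width $m$ give ${\rm Acc}^{\rm post}_\eta\le1/C+\delta$.*

The proofs are in Appendices A.6 and A.7. By Theorem 4.1(3), such a gap requires irreducible representations of large dimension. It cannot occur for shifts and flips.

## 7 Conclusion

Under a permutation group, the number $d_G$ replaces the image dimension in the budget needed for detection by small two-layer networks. It also determines the trade-off with adversarial noise applied before the augmentation.

**Limitations and future work.** The theorems describe what networks can fit, not what gradient descent finds. The lower bounds use worst-case datasets, and the constants are too large for numerical predictions on CIFAR-10. We have not determined the optimal dependence on $m$, $C$ and $\delta$, or the threshold for ${\rm Acc}^{\rm post}_\eta$ for general groups. Interpolated resizing and color jitter lie outside our model.

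## References

- Chen, S.; Dobriban, E.; Lee, J. H. 2020. A group-theoretic framework for data augmentation. *JMLR*.
- Farrell, M.; Bordelon, B.; Trivedi, S.; Pehlevan, C. 2022. Capacity of group-invariant linear readouts from equivariant representations. *ICLR*.
- Goldberg, P.; Jerrum, M. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Gong, X.; et al. 2025. ARMOR: Shielding unlearnable examples against data augmentation. arXiv:2501.08862.
- Huang, H.; et al. 2021. Unlearnable examples: Making personal data unexploitable. *ICLR*.
- Kane, D. 2011. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*.
- Ó Ruanaidh, J.; Pun, T. 1998. Rotation, scale and translation invariant spread spectrum digital image watermarking. *Signal Processing*.
- Singla, V.; Ge, S.; Basri, R.; Jacobs, D. 2021. Shift invariance can reduce adversarial robustness. *NeurIPS*.
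- Tahmasebi, B.; Weber, M.; Jegelka, S. 2026. Data augmentation: A Fourier analysis perspective. arXiv:2606.24418.
- Tao, L.; et al. 2021. Better safe than sorry: Preventing delusive adversaries with adversarial training. *NeurIPS*.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Wang, Y.; Zhu, Y.; Gao, X.-S. 2024. Efficient availability attacks against supervised and contrastive learning simultaneously. arXiv:2402.04010.
- Yu, D.; et al. 2022. Availability attacks create shortcuts. *KDD*.
- Zhu, Y.; Yu, L.; Gao, X.-S. 2024. Detection and defense of unlearnable examples. *AAAI*. arXiv:2312.08898.

## Appendix A Proofs

### A.1 Fourier analysis on the orbits

Keep only the representations $\rho$ that occur in $\mathbb C^d$, and realize each unitarily on $\mathbb C^{n_\rho}$. Schur orthogonality says that matrix coefficients of inequivalent representations are orthogonal, and that

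$$
\mathbb E_g|\langle\rho(g)a,b\rangle|^2=|a|^2|b|^2/n_\rho. \tag{1}
$$

Fix a point $i_o$ in each orbit $o$. By Frobenius reciprocity, the vectors of $\mathbb C^{n_\rho}$ fixed by its stabilizer form a space of dimension $\mu_{o\rho}$. Choose an orthonormal basis $(a_j)$ of this space and put $u_{\rho j}(gi_o)=\rho(g)a_j$. These are unit vectors with $u_{\rho j}(gi)=\rho(g)u_{\rho j}(i)$. Define

$$
\hat x(o,\rho,j)=\frac{\sqrt{n_\rho}}{|o|}\sum_{i\in o}x_i\,u_{\rho j}(i).
$$

By Schur orthogonality and a dimension count, the coordinates of the functions $\sqrt{n_\rho}\,u_{\rho j}$ form an orthonormal basis for the uniform measure on $o$. Thus

$$
\widehat{gx}(o,\rho,j)=\rho(g)\hat x(o,\rho,j),\qquad \sum_{\rho,j}|\hat x(o,\rho,j)|^2=\frac1{|o|}\sum_{i\in o}x_i^2. \tag{2}
$$

The trivial representation occurs in every orbit, so $MM^T$ has positive entries. With $\lambda=\sqrt{d_G}$, the Perron–Frobenius theorem gives unit vectors $p,q$ with positive entries such that

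$$
Mq=\lambda p,\qquad M^Tp=\lambda q. \tag{3}
$$

Both the upper and the lower bound are built from this pair.

### A.2 Proof of Theorem 4.1

Set $\beta=1/20$ and $T=\lceil200\log(6C/\delta)\rceil$. We use the bound $\Pr[|Z|<a]\le a$ for a standard Gaussian $Z$. A standard Gaussian in $\mathbb C^n$ means one in $\mathbb R^{2n}$.

**Step 1: a random probe.** Choose $\rho$ with probability $q_\rho^2$. For each $o$ with $\mu_{o\rho}>0$, choose independently a uniform $j_o\in[\mu_{o\rho}]$ and a uniform sign $\sigma_o$. Put

$$
c_o=\frac{M_{o\rho}p_o}{\lambda q_\rho},\qquad \Phi(x)=\sum_{o:\,\mu_{o\rho}>0}c_o\sigma_o\,\hat x(o,\rho,j_o).
$$

By (3), $\sum_oc_o=1$. So $\pi_i=c_o/|o|$, for $i\in o$, defines a probability vector. By (2) and convexity,

$$
\Phi(gx)=\rho(g)\Phi(x),\qquad|\Phi(x)|^2\le\sum_i\pi_ix_i^2. \tag{4}
$$

For fixed $x$, averaging over the signs, the indices and $\rho$ gives

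$$
\mathbb E|\Phi(x)|^2=\lambda^{-2}\sum_op_o^2\sum_{\rho,j}|\hat x(o,\rho,j)|^2\le\|x\|_\infty^2/d_G. \tag{5}
$$

Let $\xi$ be a standard Gaussian in $\mathbb C^{n_\rho}$. For $i\in o$, put $z_i=\sigma_o{\rm Re}\langle\xi,u_{\rho j_o}(i)\rangle$ if $\mu_{o\rho}>0$, and $z_i=0$ otherwise. Given the probe, $z_i$ is a standard Gaussian whenever $\pi_i>0$, and

$$
{\rm Re}\langle\xi,\Phi(z)\rangle=\sqrt{n_\rho}\sum_i\pi_iz_i^2 .
$$

By Markov's inequality, each of the events $|\xi|^2>4n_\rho/\beta$ and $\pi\{i:|z_i|<\beta/4\}>1/2$ has probability at most $\beta/2$. Outside them, $\sum_i\pi_iz_i^2\ge\beta^2/32$. Hence

$$
\Pr[|\Phi(z)|<c_0]\le\beta,\qquad c_0=\beta^{5/2}/64. \tag{6}
$$

**Step 2: the poison of one class.** Take independent copies $(\Phi_t,z_t)$ for $t\le T$. Set

$$
\kappa^2=\beta c_0^2/128,\qquad h=\kappa/\sqrt T,\qquad\tau=c_0\epsilon h/4,\qquad\gamma=\beta\tau .
$$

For large $K$, the hypothesis of the theorem gives

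$$
d_G\gamma^2\ge16/\beta,\qquad\gamma^2\ge16C\eta^2/(\beta\delta). \tag{7}
$$

Define $v=\epsilon\sin(h\sum_tz_t)$ coordinatewise. With $b_t=h\sum_{s\ne t}z_s$, write

$$
v=\epsilon hz_t+\epsilon\sin b_t+r_t .
$$

We have $|\sin(b+a)-\sin b-a|\le|a|(|a|+|b|)$. So, conditionally on the probes,

$$
\mathbb E\,r_{t,i}^2\le2\epsilon^2h^2(3h^2+\kappa^2)\le8\kappa^2\epsilon^2h^2=\beta\tau^2 .
$$

By (4), $\mathbb E|\Phi_t(r_t)|^2\le\beta\tau^2$. Since $b_t$ is independent of $\Phi_t$, (5) and (7) also give $\mathbb E|\Phi_t(\epsilon\sin b_t)|^2\le\beta\tau^2$. Combining these bounds with (6), we get $|\Phi_t(v)|\ge4\tau-\tau-\tau=2\tau$ with probability at least $1-3\beta$.

Call $t$ *weak* if $|\Phi_t(v)|<2\tau$. With probability at least $1/2$, at most $6\beta T$ indices are weak. We condition on this event, which at most doubles any probability.

Finally, take independent standard Gaussians $\zeta_t\in\mathbb C^{n_{\rho_t}}$ and define the linear forms $\ell_t(x)={\rm Re}\langle\zeta_t,\Phi_t(x)\rangle$. They satisfy two estimates.

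(a) *For fixed $g$, except with probability $e^{-2\beta^2T}$, at most $9\beta T$ indices have $|\ell_t(gv)|<4\gamma$.* Given the probes and $v$, the variables $\ell_t(gv)$ are independent centered Gaussians of variance $|\Phi_t(v)|^2$. An index that is not weak fails with probability at most $4\gamma/(2\tau)=2\beta$. Hoeffding's inequality bounds the number of such failures by $3\beta T$.

(b) *For fixed $x'$ with $\|x'\|_\infty\le2$, except with probability $2e^{-2\beta^2T}$, at most $2\beta T$ indices have $|\ell_t(x')|>\gamma/2$.* Before conditioning, these events are independent. By (5) and (7), each has probability at most $16/(d_G\gamma^2)\le\beta$. Hoeffding's inequality applies again.

**Step 3: the network.** Carry out Step 2 independently for each class, obtaining $v_y$ and $\ell_{y,t}$. Let $\chi(s)$ equal $0$ for $|s|\le\gamma$ and $1$ for $|s|\ge3\gamma$, with linear interpolation in between. It is a combination of four ReLUs. Define a network of width $4CT$ by

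$$
F_y(x)=\sum_t\chi(\ell_{y,t}(x))+4\beta T\,\mathbf 1[y=1].
$$

Call a vector $e'$ *quiet* if, for every class $y'$, at most $\beta T$ indices have $|\ell_{y',t}(e')|>\gamma/2$.

Fix $x,y,g$. Apply (a), and (b) with $x'=x$, to class $y$. Apply (b) with $x'=x+gv_y$ to the other classes, whose randomness is independent of $v_y$. The total failure probability is at most $(2C+1)e^{-2\beta^2T}\le\delta/2$. Outside this event, for every quiet $e'$ and every $y'\ne y$,

$$
F_y(x+gv_y+e')\ge(1-12\beta)T=8\beta T>7\beta T\ge F_{y'}(x+gv_y+e'). \tag{8}
$$

On a clean $x$, estimate (b) for all classes gives $F_1(x)\ge4\beta T>2\beta T\ge F_{y'}(x)$ for $y'\ne1$. This proves part 1.

**Step 4: adversarial noise.** For $\|e\|_\infty\le\eta$, (1) and (4) give $\mathbb E_g\,\ell_{y,t}(ge)^2\le\eta^2|\zeta_{y,t}|^2/n_{\rho_{y,t}}$. Hence, simultaneously for all such $e$,

$$
\Pr_g[ge\text{ is not quiet}]\le Q:=\frac{4\eta^2}{\beta T\gamma^2}\sum_{y,t}\frac{|\zeta_{y,t}|^2}{n_{\rho_{y,t}}}.
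$$

By (7), $\mathbb EQ=8C\eta^2/(\beta\gamma^2)\le\delta/2$. Applying (8) to $gx$ proves part 2.

For part 3, use $|\ell_{y,t}(e)|\le\eta|\zeta_{y,t}|$. All $e$ with $\|e\|_\infty\le\eta$ are then quiet unless $n_{\max}Q>1$. Under the modified hypothesis, this has probability at most $\delta/2$. ∎

### A.3 Proof of Theorem 4.2

Identify the grid with the additive group of $\mathbb F_d$. Choose a square box $I$ of density $\omega\in[\delta/32,\delta/8]$, which exists because the hypothesis makes $n$ large. Let $I_1,\dots,I_C$ be its images under independent uniform affine bijections of $\mathbb F_d$. Put

$$
v_y=-\epsilon\mathbf 1_{I_y},\qquad w_y=\mathbf 1_{I_y}-\omega\mathbf 1,
$$

and classify by the largest $\langle w_y,\cdot\rangle$.

The affine group is 2-transitive and $w_y\perp\mathbf 1$. So $\mathbb E\,w_yw_y^T$ is a multiple of the projection onto $\mathbf 1^\perp$, with trace at most $\omega d$. Hence $\mathbb E\langle w_y,x'\rangle^2\le2\omega d$ for fixed $x'\in[-1,1]^d$.

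Since $|I_y-I_y|\le4\omega d$, all but a fraction $4\omega$ of the shifts satisfy $gI_y\cap I_y=\emptyset$. For these shifts, $\langle w_y,gv_y\rangle=\epsilon\omega^2d$. The prediction is then correct if $|\langle w_y,gx\rangle|$ and all $|\langle w_{y'},g(x+v_y)\rangle|$ with $y'\ne y$ are below $\epsilon\omega^2d/2$. By Chebyshev's inequality, the expected error is at most $4\omega+8C/(\epsilon^2\omega^3d)\le\delta$. ∎

### A.4 Proof of Theorem 5.1

A *correlation matrix* is positive semidefinite with unit diagonal. Write $\|w\|_\Sigma=(w^T\Sigma w)^{1/2}$. This is the support function of the ellipsoid $E_\Sigma=\{\Sigma^{1/2}t:|t|\le1\}$.

**Lemma A.1.** *There is a $G$-invariant correlation matrix $\Sigma_0$ such that, for all $v,w\in\mathbb R^d$,*

$$
\mathbb E_g\langle w,gv\rangle^2\le d_G\|v\|_\infty^2\|w\|_{\Sigma_0}^2 .
$$

*Proof.* For $\mu_{o\rho}>0$, put $s_{o\rho}=q_\rho/(\lambda p_oM_{o\rho})$ and $\tilde w(o,\rho,j)=\sum_{i\in o}w_iu_{\rho j}(i)$. Define $\Sigma_0$ by

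$$
\|w\|_{\Sigma_0}^2=\sum_{o,\rho,j}s_{o\rho}|\tilde w(o,\rho,j)|^2 .
$$

This form is $G$-invariant. By (3), its diagonal entries are $\sum_\rho\mu_{o\rho}s_{o\rho}=1$. Also by (3), $\sum_o1/s_{o\rho}=\lambda^2$, where the sum runs over the orbits containing $\rho$.

Parseval's identity gives $\langle w,gv\rangle=\sum_\rho f_\rho(g)$, where

$$
f_\rho(g)=\sqrt{n_\rho}\sum_{o,j}\langle\rho(g)\hat v(o,\rho,j),\tilde w(o,\rho,j)\rangle .
$$

The functions $f_\rho$ are orthogonal on $G$. By (1), the triangle inequality, Cauchy–Schwarz and (2),

$$
\mathbb E_g|f_\rho|^2\le\Big(\sum_{o,j}|\hat v||\tilde w|\Big)^2\le\sum_{o,j}\frac{|\hat v|^2}{s_{o\rho}}\cdot\sum_{o,j}s_{o\rho}|\tilde w|^2\le\lambda^2\|v\|_\infty^2\sum_{o,j}s_{o\rho}|\tilde w|^2 .
$$

Summing over $\rho$ proves the lemma. ∎

Given a network $F$, let $V$ be the row space of $W$. Say that $u$ *acts like* $u'$ if $u-u'\perp V$. In that case $F(x+u)=F(x+u')$ for all $x$. The separation theorem in $V$ gives the following fact.

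$(*)$ If a compact convex set has support function $\nu$, and $\langle w,u\rangle\le\nu(w)$ for all $w\in V$, then $u$ acts like an element of that set.

**Lemma A.2.** *Let $F$ have width $m$, and let a random vector $U$ satisfy $\mathbb E\langle w,U\rangle^2\le b^2\|w\|_\Sigma^2$ for all $w$. Then $U$ acts like an element of $\theta E_\Sigma$, except with probability $mb^2/\theta^2$.*

*Proof.* Almost surely, $U$ is orthogonal to the null space of $\|\cdot\|_\Sigma$. Take an orthonormal basis $(w_j)$ of $V$ modulo that null space. Then $\mathbb E\sum_j\langle w_j,U\rangle^2\le mb^2$. Apply Markov's inequality and $(*)$. ∎

We would like to use Gaussian images, but images must be bounded. Clipping a Gaussian with covariance $\Sigma_0$ may create a large relative error in directions of small variance. The next lemma repairs this by changing the covariance.

**Lemma A.3.** *Let $\Sigma_0$ be a correlation matrix and $\alpha\in(0,1/2)$. Let $\varphi$ clip each coordinate to $[-L,L]$, where $L=K\sqrt{\log(1/\alpha)}$. There is a correlation matrix $\Sigma\succeq\Sigma_0/2$ such that $Z\sim\mathcal N(0,\Sigma)$ satisfies*

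$$
\mathbb E\langle w,Z-\varphi(Z)\rangle^2\le\alpha^2\|w\|_\Sigma^2\quad\text{for all }w.
$$

*Proof.* Put $R=Z-\varphi(Z)$. The number $\varsigma=\mathbb ER_i^2$ depends only on $L$ and lies in $(0,\alpha^2/2]$. The map

$$
\Sigma\longmapsto\frac12\Sigma_0+\frac1{2\varsigma}\,\mathbb E\,RR^T
$$

is a continuous self-map of the compact convex set of correlation matrices. By Brouwer's theorem it has a fixed point. At this point, $\Sigma\succeq\Sigma_0/2$ and $\mathbb ERR^T\preceq2\varsigma\Sigma\preceq\alpha^2\Sigma$. ∎

**Lemma A.4.** *If $F$ has width $m$ and $Z\sim\mathcal N(0,\Sigma)$, then $\hat F$ is constant on $Z+\theta E_\Sigma$, except with probability $KC^2m\theta$.*

*Proof.* Composing $F$ with $\Sigma^{1/2}$, we may assume $\Sigma=I$. Each hyperplane on which a hidden unit switches meets the ball $Z+\theta E_I$ with probability at most $\theta$. If none meets it, each difference $f=F_y-F_{y'}$ is affine on the ball. Its sign is then constant there unless

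$$
|f(Z)|<2\theta|\nabla f(Z)|. \tag{9}
$$

It remains to bound the probability of (9) by $Km\theta$.

Take an independent copy $Z'$ of $Z$ and put $\psi(s)=f(Z\cos s+Z'\sin s)$. For each $s$, the position and velocity of this path are independent standard Gaussians. A standard Gaussian exceeds $1/2$ in absolute value with probability more than $1/2$. So the probability of (9) is at most $2\Pr[|\psi(s)|<4\theta|\psi'(s)|]$.

The circle splits into at most $2m$ arcs, on each of which $\psi$ is constant or a multiple of $\cos(s-s_0)-t$. By averaging over $s$, it suffices to show that

$$
\{s\in[0,2\pi]:|\cos s-t|<4\theta|\sin s|\}
$$

has measure at most $K\theta$. Moving $t$ to the nearest point of $[-1,1]$ only enlarges this set, so let $t=\cos s_1$. Put $a_\pm=|\sin((s\pm s_1)/2)|$. Then $|\cos s-t|=2a_+a_-$ and $|\sin s|\le2\max(a_+,a_-)$. On the set we therefore have $\min(a_+,a_-)<4\theta$, which gives the bound. ∎

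**Lemma A.5.** *Let $\Sigma_0$ be any $G$-invariant correlation matrix, and let $a=\delta/(KC^2m\sqrt{\log(Cm/\delta)})$. There is a list of ${\rm poly}(d,m,C,1/\delta)$ images with the following property. For every $F$ of width $m$ and every $g\in G$, the prediction $\hat F$ is constant on $gx+aE_{\Sigma_0}$ for all but a fraction $\delta/2$ of the images $x$.*

*Proof.* Let $\Gamma_F$ be the set of $x$ for which $\hat F$ is not constant on $x+aE_{\Sigma_0}$.

Choose $\theta=\delta/(KC^2m)$ so that the probability in Lemma A.4 is at most $\delta/8$, and put $\alpha^2=\delta\theta^2/(32m)$. Take $L$, $\Sigma$ and $Z$ from Lemma A.3. With the constant in $a$ large enough, $a\le\theta/(6L)$. Define

$$
X=\tfrac12\big(\mathbf 1+\varphi(Z)/L\big)\in[0,1]^d,\qquad \tilde F(z)=F\big(\tfrac12(\mathbf 1+z/L)\big).
$$

Except with probability $\delta/4$, both of the following hold:

- The prediction of $\tilde F$ is constant on $Z+\theta E_\Sigma$, by Lemma A.4.
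- The vector $\varphi(Z)-Z$ acts like an element of $\frac\theta2E_\Sigma$, by Lemmas A.2 and A.3.

Since $E_{\Sigma_0}\subset\sqrt2E_\Sigma$, we have $2LaE_{\Sigma_0}\subset\frac\theta2E_\Sigma$. Hence $\Pr[X\in\Gamma_F]\le\delta/4$ for every $F$.

Membership of $x$ in $\Gamma_F$ is expressed by an existential formula over the reals in $x$ and the weights of $F$. The formula has polynomially many variables and polynomially many inequalities, all of bounded degree. Families of sets defined in this way have polynomial VC dimension (Goldberg and Jerrum 1995). By the Vapnik–Chervonenkis uniform convergence theorem, some list of polynomially many independent copies of $X$ has at most a fraction $\delta/2$ in every $\Gamma_F$.

Finally, $F\circ g$ also has width $m$, and $E_{\Sigma_0}$ is $G$-invariant. So $gx\in\Gamma_F$ exactly when $x\in\Gamma_{F\circ g}$. ∎

*Proof of Theorem 5.1.* Apply Lemma A.5 to the matrix of Lemma A.1. Fix a sample and its poison $v$. By Lemmas A.1 and A.2, the vector $gv$ acts like an element of $aE_{\Sigma_0}$, except for a fraction $m\epsilon^2d_G/a^2$ of the elements $g$. This fraction is at most $\delta/2$ when $c\le a\sqrt{\delta/(2m)}$, which holds for the stated $c$.

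Outside these exceptions and those of Lemma A.5, $\hat F(gx+gv)=\hat F(gx)$. If each image is listed once with each label, the clean augmented accuracy is exactly $1/C$. ∎

### A.5 Proof of Theorem 5.2

Take $\Sigma_0$ from Lemma A.1, $Z\sim\mathcal N(0,\Sigma_0)$ and $X=(\mathbf 1+{\rm sign}\,Z)/2$. By Grothendieck's identity, the covariance of $X$ is the entrywise arcsine of $\Sigma_0$ divided by $2\pi$. The arcsine has nonnegative Taylor coefficients, so the Schur product theorem gives ${\rm Cov}(X)\succeq\Sigma_0/(2\pi)$.

Choose a list in which each value of $X$ has frequency at least half its probability. The law of $X$ is $G$-invariant, so this remains true after augmentation. For the $j$-th row $w_j$ of $W$, it follows that ${\rm sd}_j^2\ge\|w_j\|_{\Sigma_0}^2/(4\pi)$.

Since ReLU is 1-Lipschitz, the left side of the theorem is at most $\sum_j\|A_j\|_\infty\mathbb E|\langle w_j,gv\rangle|$. By Lemma A.1, each expectation is at most $\epsilon\sqrt{d_G}\|w_j\|_{\Sigma_0}\le4\epsilon\sqrt{d_G}\,{\rm sd}_j$. ∎

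### A.6 Proof of Theorem 6.1

For the upper bound, use Theorem 4.1 with $\delta=0.3$. If its required budget exceeds $1$, then $\eta+d_G^{-1/2}$ is bounded below in terms of $C$. In that case take $v_y=(2+2\eta)y\mathbf 1$. Any single pixel then determines the label despite the noise, and two hidden units suffice to read it.

For the lower bound, use Theorem 5.1 with $\delta=0.1$ and each image listed once with each label. A poison of budget $\eta+c\,d_G^{-1/2}$ splits as $v'+v''$, with $\|v'\|_\infty\le\eta$ and $\|v''\|_\infty\le c\,d_G^{-1/2}$. The noise $e=-v'$ gives ${\rm Acc}^{\rm pre}_\eta\le1/C+0.1<0.7$. ∎

### A.7 Proof of Theorem 6.2

Let $H$ be the subgroup of index $r-1$ in $\mathbb F_d^\times$, so that $|H|\ge r^3$. Let $G$ consist of the maps $i\mapsto hi+b$ on $\mathbb F_d$, with $h\in H$ and $b\in\mathbb F_d$. The irreducible summands of $\mathbb C^d$ correspond to the $r$ orbits of $H$ on additive characters. So $d_G=r=\eta^{-2}$, and part 1 follows from Theorem 4.1.

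For part 2, fix a nontrivial additive character $\psi$. The classical Gauss sum bound $|\sum_{h\in H}\psi(ht)|\le\sqrt d$, valid for $t\ne0$, gives $|\mathbb E_h\psi(ht)|\le1/r=\eta^2$.

Let $\|v\|_\infty\le\epsilon$. Write $v_i=\sum_t\hat v(t)\psi(ti)$, so that $\sum_t|\hat v(t)|^2\le\epsilon^2$, and put $\tilde w(t)=\sum_iw_i\psi(ti)$. Averaging over $b$ gives

$$
\mathbb E_g\langle w,gv\rangle^2=\sum_t|\hat v(t)|^2\,\mathbb E_h|\tilde w(ht)|^2 .
$$

For $t=0$, the last factor is $\langle w,\mathbf 1\rangle^2$. For $t\ne0$, expanding the square bounds it by $|w|^2+\eta^2\|w\|_1^2$. With $\Sigma_0=(I+\mathbf 1\mathbf 1^T)/2$, we obtain

$$
\mathbb E_g\langle w,gv\rangle^2\le\epsilon^2\big(2\|w\|_{\Sigma_0}^2+\eta^2\|w\|_1^2\big). \tag{10}
$$

Apply Lemma A.5 to this $\Sigma_0$, and list each image once with each label. The norm $\nu(w)=a\|w\|_{\Sigma_0}+\eta\|w\|_1$ is the support function of $aE_{\Sigma_0}+[-\eta,\eta]^d$. Since $a\le1$, (10) gives $\mathbb E_g|\langle w,gv\rangle|\le\sqrt2\,\epsilon\,\nu(w)/a$.

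By Auerbach's lemma, $(V,\nu)$ has a basis of at most $m$ unit vectors $w_j$ in which every vector of the unit ball has coefficients in $[-1,1]$. Therefore

$$
\mathbb E_g\sup_{w\in V,\ \nu(w)\le1}|\langle w,gv\rangle|\le\sum_j\mathbb E_g|\langle w_j,gv\rangle|\le\sqrt2\,m\epsilon/a .
$$

For $\epsilon\le c':=a\delta/(3m)$, the supremum is at most $1$ except with probability $\delta/2$. In that case, by $(*)$, the vector $gv$ acts like $u+e$ with $u\in aE_{\Sigma_0}$ and $\|e\|_\infty\le\eta$. Outside the exceptions of Lemma A.5, the noise $-e$ then gives

$$
\hat F(gx+gv-e)=\hat F(gx+u)=\hat F(gx).
$$

The clean augmented accuracy is $1/C$, so ${\rm Acc}^{\rm post}_\eta\le1/C+\delta$. ∎
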